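# Estimating a Shared Subspace from Short Summaries: One Vector per System Is as Good as $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ linear systems, each observed $T<d$ times, have parameters in a common $r$-dimensional subspace of $\mathbb R^d$. Rui, Horel and Dahleh estimate this subspace by reducing each system to its normalized minimum-norm solution and computing principal components. The resulting error persists without noise, even when the pooled data determine the subspace exactly. We ask how long the summary of a system must be before any method can do better. For Gaussian designs with $r(d-T)\ge 13d$ and small noise, their estimator has mean squared error of order $r(d-T)/(NT)$. We prove that this is minimax optimal among all summaries of up to $r(d-T)$ bits, although $4d$ bits attain it when $T\le d/2$. The threshold is sharp up to a logarithm: beyond it, the noiseless minimax error is $N^{-1}2^{-\Theta(b/(r(d-T)))}$ with $b$ bits per system. For $T\le d/2$ we also determine the trade-off under small positive noise, up to logarithms.

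## 1 Introduction

Hospitals, devices and online services often hold many small data sets that concern related individuals. A basic model for this situation is
$$Y_i=X_i\beta_i+w_i,\qquad i\in[N],\tag{1.1}$$
where $X_i\in\mathbb R^{T\times d}$ with $T<d$, and the parameters $\beta_i$ lie in an unknown subspace $\mathcal B$ of dimension $r<T$. No system can identify its parameter alone, but each can do so once $\mathcal B$ is known.

The three-step estimator of Rui, Horel and Dahleh [1] computes $\beta_i^{(1)}=X_i^\dagger Y_i$, estimates $\mathcal B$ by the principal components of the normalized $\beta_i^{(1)}$, and refits each system within that estimate. Only the second step combines systems, and it sees a single unit vector from each. This economy has a price, since $\beta_i^{(1)}$ misses the component of $\beta_i$ in the null space of $X_i$ however small the noise is.

Could another first step avoid this loss? If one vector is too little, would two or ten help? A system's data depend on $\mathcal B$ only through the single vector $\beta_i$, so one might expect a summary of length $O(d)$ to suffice. For $r=1$ and no noise this is correct: $O(d\log(d/\varepsilon))$ bits per system give error $\varepsilon$.

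We show that it is false for large $r$. Write $q=d-T$. Every method that keeps $b$ bits per system has mean squared error at least of order
$$\min\Big\{1,\ \frac{rq}{NT}\,2^{-3b/(rq)}\Big\}.$$
Without noise, this remains true if the $b$ bits come in addition to the exact vectors $\beta_i^{(1)}$. We also prove that the normalized estimator, which [1] studies by simulation, attains $rq/(NT)$ after coarse quantization. Thus, for $T\le d/2$, lengthening the summaries from $4d$ bits to $rd$ bits gains only a constant factor. A different first step shows that $rq$ is the right scale in the exponent.

### 1.1 Related Work

**Shared linear representations.** Moment estimators of $\mathcal B$ were analyzed in [2]. Niu, Su, Xu and Yang [3] found the optimal rate for well-spread parameters and noise of constant size, using two vectors per system. Cai, Chakraborty and Kpotufe [4] sharpened the dependence on the geometry of the parameters, using one. The lower bounds in these papers apply to estimators that see all the data, so they do not measure the cost of summarizing.

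That cost appears when the noise is small. For fixed $T>r$ and large $N$, Yang and Wu [5] show that the pooled risk in our model is proportional to the noise variance. Iterative methods that revisit the data also benefit from small noise [6].

**Estimation under communication constraints.** General lower-bound methods are developed in [7, 8, 9]. For Gaussian regression they give bounds proportional to the noise variance, which reach the pooled rate once $b$ is of order $d$. We are concerned with $b\gg d$ and allow zero noise.

**One-round and memory lower bounds.** Bounds of order $d^2$ bits are known for one-round quadratic optimization [10], and for finding a vector nearly orthogonal to two random subspaces of dimension about $d/2$ [11]. Memory limits for noiseless regression are studied in [12, 13]. These problems have a single unknown vector, and no threshold depending on a latent rank arises in them.

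**Tools.** We use the section inequality of Busemann–Straus and Grinberg [14, 15, 16] as a hypercontractive estimate. Klartag and Regev [17] earlier combined Radon transforms with hypercontractivity to bound one-way communication. Lemma A.2 builds on the energy method for random projections [18] and on an integration by parts of Lions and Villani [19]. Lemma B.1 is a version of the van Trees inequality [20].

## 2 Preliminaries

### 2.1 General notations

The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $|x|$ for the Euclidean norm and $\bar x=x/|x|$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Mutual information $I$ is in nats, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 2.2 Subspaces

Let $P_{\mathcal A}$ be the orthogonal projection onto a subspace $\mathcal A$, and let $P_X=X^\dagger X$. Spheres and Grassmannians carry their uniform probability measures. Our loss on $\mathrm{Gr}(r,d)$ is the mean squared sine of the principal angles,
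$$\ell(\mathcal A,\mathcal B)=\tfrac1r\|\sin\Theta(\mathcal A,\mathcal B)\|_F^2=\tfrac1{2r}\|P_{\mathcal A}-P_{\mathcal B}\|_F^2 .$$
For $\eta\le 1$, the sphere $S^{d-1}$ has an $\eta$-net of size at most $(3/\eta)^d$. In the metric $\|P_{\mathcal A}-P_{\mathcal B}\|_2$, the space $\mathrm{Gr}(r,d)$ has one of size at most $(C/\eta)^{r(d-r)}$ [21].

Let $1\le q<D$, let $F\ge0$ be a bounded Borel function on $S^{D-1}$, and let $\mathsf RF(\mathcal K)$ be its average over the unit sphere of $\mathcal K\in\mathrm{Gr}(q,D)$. Then
$$\|\mathsf RF\|_{L^D}\le\|F\|_{L^{D/q}}.\tag{2.1}$$
Indeed, among bounded Borel sets $E$ of given volume, centered balls maximize $\int\mathrm{vol}_q(E\cap\mathcal K)^D\,d\mathcal K$ [14, 15, 16]. Inequality (2.1) is this statement for the star-shaped set with radial function $F^{1/q}$.

### 2.3 Random variables

We use the following standard facts [22, 23].

- A uniform unit vector in $\mathbb R^k$ is sub-Gaussian with variance proxy $1/k$.
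- For $N$ i.i.d. vectors in $\mathbb R^k$ with variance proxy $s^2$, the sample second-moment matrix satisfies
$$\mathbb P\big[\|\hat\Sigma-\mathbb E\hat\Sigma\|_2>ts^2\big]\le2e^{Ck-cN\min(t,t^2)}.\tag{2.2}$$
- The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$. Each of the two bounds fails with probability at most $e^{-t^2/2}$. For $k=l$, we have $\mathbb P[\sigma_{\min}\le t]\lesssim t\sqrt k$.

If $X\in\mathbb R^{T\times d}$ is standard Gaussian and $\beta\neq0$ is fixed, rotational invariance gives
$$P_X\beta/|P_X\beta|=\cos\alpha\,\bar\beta+\sin\alpha\,\zeta,\qquad\tan^2\alpha\overset d=\chi^2_{d-T}/\chi^2_T.\tag{2.3}$$
Here $\zeta$ is a uniform unit vector in $\beta^\perp$, and $\zeta$ and the two chi-squared variables are independent.

## 3 Model

In (1.1), let $\beta_i=B\phi_i$, where $B$ is an orthonormal frame of $\mathcal B$ and $\phi_i\sim\mathcal N(0,I_r/r)$. The entries of $X_i$ are standard normal, and $w_i\sim\mathcal N(0,\sigma^2I_T)$ with $\sigma\ge0$. All these variables are independent. This is the Gaussian case of the model in [1], scaled so that $\mathbb E|\beta_i|^2=1$.

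A *$b$-bit protocol* has access to public randomness $U$ that is independent of the data. System $i$ produces a message $M_i$ with at most $2^b$ possible values, as an arbitrary measurable function of $(X_i,Y_i,U)$. The function may depend on $i$. A server then computes $\hat{\mathcal B}$ from $(M_1,\dots,M_N,U)$. We study
$$R(b)=\inf_{b\text{-bit protocols}}\ \sup_{\mathcal B\in\mathrm{Gr}(r,d)}\mathbb E\,\ell(\hat{\mathcal B},\mathcal B).$$

Throughout, $q=d-T$ and
$$r<T<d,\qquad r\le d/2,\qquad rq\ge13d.\tag{3.1}$$
The last condition says that the proposed threshold $rq$ exceeds the length of one vector by a constant factor. Together the conditions imply $r\ge14$ and $q\ge26$.

## 4 Estimators

We describe three choices for the first two steps. In each case the systems can afterwards refit their parameters locally, as in [1].

### 4.1 One vector per system

The first protocol is the subspace estimator of [1] with a quantizer inserted.

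> **Algorithm 1.** Fix a $\delta$-net of $S^{d-1}$ with $\delta^2=q/(4d)$, and independent public uniform orthogonal matrices $Q_i$.
> 1. System $i$ computes $u_i=X_i^\dagger Y_i/|X_i^\dagger Y_i|$ and sends the net point nearest to $Q_iu_i$.
> 2. The server multiplies this point by $Q_i^\top$ to obtain $\tilde u_i$.
> 3. It returns the top $r$-dimensional eigenspace of $\hat\Sigma=\frac1N\sum_i\tilde u_i\tilde u_i^\top$.

The algorithm uses $b_0=d\log_2(6\sqrt{d/q})$ bits. If $T\le d/2$, then $b_0\le4d$.

### 4.2 One incidence constraint per system

When $\sigma=0$, system $i$ knows a $(q+1)$-dimensional space containing $\beta_i$, namely $\mathcal V_i=\ker X_i+\mathrm{span}(\beta_i^{(1)})$. Let $\mathcal F_i$ be independent public uniform subspaces of dimension $q+1+r$. The system sends an approximation of the $r$-dimensional space
$$\mathcal W_i=\mathcal F_i\cap\mathcal V_i^\perp .$$
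The server learns that $\mathcal B$ contains a nonzero vector orthogonal to $\mathcal W_i$. This condition would be vacuous if $\mathcal W_i$ had dimension less than $r$. Describing $\mathcal W_i$ inside $\mathcal F_i$ takes $r(q+1)$ real parameters, which suggests the threshold $rq$.

### 4.3 A subset of the observations

When $\sigma>0$ and the budget is large, each system sends some rounded rows of $(X_i,Y_i)$, and the server fits a subspace by least squares.

In the last two protocols, the server treats the systems in groups and averages the resulting projections. Appendix D gives the details.

## 5 Results

### 5.1 Sample and message complexity

The main result is a lower bound that holds at every noise level.

**Theorem 5.1.** *For all $\sigma\ge0$, $b\ge0$ and $N\ge1$,*
$$R(b)\gtrsim\min\Big\{1,\ \frac{rq}{NT}\,2^{-3b/(rq)}\Big\}.$$
*The bound remains valid if the server is also given the exact vectors $P_{X_i}\beta_i$, which equal $\beta_i^{(1)}$ when $\sigma=0$.*

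The proof, in Appendix B, has two main steps. Given the minimum-norm solution, the remaining information lies in $\ker X_i$, and $b$ bits about this null space reveal at most $b/q$ bits about the direction of the missing component of $\beta_i$. Next, about $r$ such bits are needed to concentrate the posterior of $\beta_i$ inside an $(r+1)$-dimensional space containing $\mathcal B$. Until that happens, the posterior of $\mathcal B$ stays smooth. These two steps account for the factors $q$ and $r$.

**Theorem 5.2.** *If $\sigma^2\le q/(4d)$ and $N\ge Crd/T$, then Algorithm 1 satisfies, for every $\mathcal B$,*
$$\mathbb E\,\ell(\hat{\mathcal B},\mathcal B)\lesssim\frac{rq}{NT}+\frac{\sigma^2rd}{Nq}.$$
*The same bound holds without quantization.*

The proof is in Appendix C. When $\sigma\le q/(2d)$ the first term dominates, so for $N\ge Crd/T$ the two theorems give
$$R(b)\asymp\frac{r(d-T)}{NT}\qquad\text{for all }\ b_0\le b\le r(d-T).$$
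The constants are universal, and there are no logarithmic factors. The next result shows that this range cannot be extended by more than a logarithm.

**Theorem 5.3.** *If $\sigma=0$, $N\ge12rd$ and $b\ge Crq\log d$, then*
$$R(b)\le N^{-1}2^{-b/(10rq)}.$$
*This bound does not require $rq\ge13d$.*

Under (3.1), Theorems 5.1 and 5.3 therefore give $R(b)=N^{-1}2^{-\Theta(b/(rq))}$ in this range.

### 5.2 Effect of noise

Noise can prolong the range in which one vector is optimal, and it slows the improvement beyond that range.

**Theorem 5.4.** *Let $\sigma>0$ and $L=\log(d/\sigma)$.*

*(a) For all $b$ and $N$,*
$$R(b)\gtrsim\min\Big\{1,\ \frac{rq}{NT}\Big(1+\frac{b+d}{\sigma^2dT}\Big)^{-1}\Big\}.$$

*(b) If $\sigma\le c$, $N\ge CdL$ and $CrdL\le b\le dT$, then $R(b)\lesssim L^2\sigma^2rd^2/(Nb)$.*

Theorems 5.3 and 5.4(b) are proved in Appendix D, and Theorem 5.4(a) in Appendix E. For $T\le d/2$, with $N$ as in the corresponding upper bound, the results combine as follows.

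| Noise | Bits per system | $R(b)$ |
|---|---|---|
| $\sigma\le1/4$ | $4d\le b\le\max(rd,\sigma^2dT)$ | $\Theta(rd/(NT))$ |
| $\sigma=0$ | $b\ge Crd\log d$ | $N^{-1}2^{-\Theta(b/(rd))}$ |
| $0<\sigma\le c$ | $\max(CrdL,\sigma^2dT)\le b\le dT$ | $\sigma^2rd^2/(Nb)$, within a factor $O(L^2)$ |

### 5.3 Comparison with related work

The guarantee in [1] concerns a truncated variant and the largest principal angle. At small noise it yields $\ell\lesssim d^5/(NT^4)$ with constant probability. Theorem 5.2 replaces this by the sharp order $rq/(NT)$ for the normalized estimator itself.

The pooled minimax risk in [5] tends to zero with $\sigma$, whereas the bound in Theorem 5.1 does not depend on $\sigma$. For $T\le d/2$, it applies with a constant exponential factor to the one-vector and two-vector summaries of [3, 4], written with $O(r)$ bits per coordinate. No redesign of those summaries at comparable length can bring the error below order $rd/(NT)$.

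## 6 Conclusion

At small noise, the normalized minimum-norm solution is an optimal summary of a linear system, even against much longer summaries. A better rate requires at least of order $r(d-T)$ bits per system, and without noise this many suffice up to a logarithm.

Our results assume isotropic Gaussian designs and one round of communication. The protocols for long messages use exhaustive search. Efficient versions of these protocols, the remaining logarithmic gaps, and the time-series setting of [1] are left open.

## Appendix A. Two lemmas on uniform subspaces

The first lemma bounds what a message can add to the minimum-norm solution.

**Lemma A.1.** *Let $\beta\ne0$ be a rotationally invariant random vector in $\mathbb R^d$, independent of $X$. Put*
$$v=P_X\beta,\qquad\rho=|\beta-v|,\qquad\nu=(\beta-v)/\rho.$$
*Let $M$ take at most $2^b$ values and be a function of $(X,X\beta)$ and independent randomness. Define*
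$$f_m(\nu)=\frac{\mathbb P[M=m\mid v,\rho,\nu]}{\mathbb P[M=m\mid v,\rho]}.$$
*Then $\mathbb E\,f_M(\nu)^{q/(T-1)}\le2^{b/(T-1)}$, and $I(\nu;M\mid v,\rho)\le (b/q)\log 2$.*

*Proof.* Let $\mathcal K=\ker X$. Given $\mathcal K$, the matrix $X$ is independent of $\beta$. Since $X\beta=Xv$, we can write $\mathbb P[M=m\mid\beta,\mathcal K]=A_m(v,\mathcal K)$ with $0\le A_m\le1$.

Condition on $(v,\rho)$. The stabilizer of $v$ acts transitively on pairs $(\nu,\mathcal K)$ with $\nu\in\mathcal K\subset v^\perp$. Hence $\mathcal K$ is a uniform $q$-dimensional subspace of $v^\perp$, and $\nu$ is a uniform unit vector in it.

Let $D=d-1$ and $p_m=\mathbb EA_m$, and discard values with $p_m=0$. For bounded $F\ge0$, Hölder's inequality and (2.1) give
$$p_m\,\mathbb E[f_m(\nu)F(\nu)]=\mathbb E[A_m\,\mathsf RF(\mathcal K)]\le p_m^{1-1/D}\|F\|_{L^{D/q}}.$$
The exponent conjugate to $D/q$ is $s=D/(T-1)$. By duality, $\mathbb Ef_m(\nu)^s\le p_m^{-1/(T-1)}$. Therefore
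$$\mathbb Ef_M(\nu)^{s-1}=\sum_mp_m\,\mathbb Ef_m(\nu)^s\le\sum_mp_m^{1-1/(T-1)}\le2^{b/(T-1)}.$$
This is the first claim, because $s-1=q/(T-1)$. The mutual information equals $\mathbb E\log f_M(\nu)$, so Jensen's inequality gives the second. ∎

The second lemma says that a random hyperplane through a well-spread random point has a smooth law, even if the law of the point is rough.

**Lemma A.2.** *Let $\omega,\omega'$ be i.i.d. on $S^{r-1}$ with $\Lambda=\mathbb E|\omega-\omega'|^{-5}<\infty$, and let $0<\gamma<\pi/2$. Set $y=(\cos\gamma,\ \omega\sin\gamma)\in S^r$. Given $y$, draw $\theta$ uniformly from $S^r\cap y^\perp$. Then $\theta$ has a density $G$, the function $\sqrt G$ is weakly differentiable, and*
$$\int_{S^r}|\nabla\sqrt G|^2\lesssim\frac{r\sqrt\Lambda}{\sin^2\gamma\,\cos\gamma}.$$

*Proof.* **Step 1: derivatives of a random projection.** For $0<\varepsilon\le1$ and $z\in\mathbb R^r$, let $p_\varepsilon(z,s)$ be the density at $s$ of $\langle z,\omega\rangle$ plus independent $\mathcal N(0,\varepsilon^2)$ noise. With $z,z'$ independent standard Gaussian vectors, define
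$$\|F\|^2=\mathbb E\int F(z,z',s)^2(1+s^2)\,ds.$$
Let $\mathsf D$ be either $\partial_s$ or $\langle z',\nabla_z\rangle-\langle z,\nabla_{z'}\rangle$. The second operator generates rotations of $(z,z')$, so it is skew-adjoint for the Gaussian measure. We claim that
$$\|\mathsf D^kp_\varepsilon\|^2\lesssim\Lambda\qquad(k=0,1,2).\tag{A.1}$$

The Fourier transform of $p_\varepsilon$ in $s$ is $e^{-\varepsilon^2t^2/2}\,\mathbb E_\omega e^{it\langle z,\omega\rangle}$. Thus the transforms of $\mathsf D^kp_\varepsilon$ and $s\,\mathsf D^kp_\varepsilon$ are sums of boundedly many terms
$$a(t)\,\mathbb E_\omega\big[Q(\langle z,\omega\rangle,\langle z',\omega\rangle)\,e^{it\langle z,\omega\rangle}\big],$$
where $|a(t)|\lesssim1+t^2$ uniformly in $\varepsilon$, and $Q$ is a monomial of degree at most three.

Write the squared modulus of such a term using two copies $\omega,\omega'$, and put $\Delta=|\omega-\omega'|\le2$. Every polynomial $\Psi$ satisfies
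$$\mathbb E[\Psi(z)e^{i\langle z,x\rangle}]=e^{-|x|^2/2}\,\mathbb E\Psi(z+ix).$$
So, for fixed $\omega,\omega'$, the expectation over $z,z'$ has modulus at most
$$C(1+t^4)(1+|t|\Delta)^6e^{-t^2\Delta^2/2}.$$
The integral of this bound over $t$ is at most $C\Delta^{-5}$. Plancherel's theorem now gives (A.1).

**Step 2: Fisher information.** Let $A=\|(\mathsf Dp_\varepsilon)^2/p_\varepsilon\|$ and $W=1+s^2$. For fixed $\varepsilon$, the ratios $\mathsf D^kp_\varepsilon/p_\varepsilon$ grow at most polynomially, and $p_\varepsilon$ has Gaussian decay in $(|s|-|z|)_+$. Hence $A<\infty$ and we may integrate by parts. Using $|\mathsf DW|\le W$,
$$A^2=-\mathbb E\int(\mathsf Dp_\varepsilon)^3\,\mathsf D(1/p_\varepsilon)\,W\,ds\le A\big(3\|\mathsf D^2p_\varepsilon\|+\|\mathsf Dp_\varepsilon\|\big).$$
Thus $A\lesssim\sqrt\Lambda$. By Cauchy–Schwarz, $\mathbb E\int(\mathsf Dp_\varepsilon)^2/p_\varepsilon\,ds\le\sqrt\pi A$. For the second choice of $\mathsf D$, averaging $(\mathsf Dp_\varepsilon)^2$ over $z'$ gives $|\nabla_zp_\varepsilon|^2$.

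Let $\varepsilon\to0$. By (A.1) with $k=0$, the variable $\langle z,\omega\rangle$ has a density $p(z,\cdot)$ for almost every $z$, and $p_\varepsilon\to p$ in $L^2$. Lower semicontinuity yields
$$\mathbb E\int|\nabla_{z,s}\sqrt p|^2\,ds\lesssim\sqrt\Lambda.\tag{A.2}$$

**Step 3: transfer to the sphere.** Put $\kappa=\tan\gamma$ and $c_r=\mathbb E|z|/\sqrt{2\pi}\asymp\sqrt r$. For $x=(x_0,z)\in\mathbb R^{r+1}$, define
$$G(x)=\frac{p(z,-x_0/\kappa)}{c_r\sin\gamma}.$$
This function is homogeneous of degree $-1$.

The hyperplane $y^\perp$ is the graph $x_0=-\kappa\langle z,\omega\rangle$, with area element $dz/\cos\gamma$. So if $x$ is standard Gaussian and $F$ is bounded and homogeneous of degree zero,
$$\int_{S^r}FG=\mathbb E\big[F(x)|x|G(x)\big]=\frac1{c_r}\,\mathbb E_\omega\int_{y^\perp}F(x)|x|\frac{e^{-|x|^2/2}}{(2\pi)^{(r+1)/2}}\,dx=\mathbb EF(\theta).$$
Hence $G$ restricts to the density of $\theta$.

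Finally, $|\nabla\sqrt G|^2$ is homogeneous of degree $-3$, and $\mathbb E|x|^{-3}\ge(r+1)^{-3/2}$. Bounding the density of $x_0$ by one and applying (A.2),
$$\int_{S^r}|\nabla\sqrt G|^2\le(r+1)^{3/2}\,\mathbb E|\nabla\sqrt G(x)|^2\lesssim r^{3/2}\,\frac{\kappa(1+\kappa^{-2})}{c_r\sin\gamma}\sqrt\Lambda.$$
This is the stated bound. ∎

## Appendix B. Proof of Theorem 5.1

We bound the average risk for a uniform $\mathcal B$. We may then fix the public randomness, so that the messages are independent given $\mathcal B$.

Given $\mathcal B$, draw independent uniform unit vectors $a\in\mathcal B$ and $\theta\in\mathcal B^\perp$. Put
$$\mathcal B^+=\mathcal B+\mathrm{span}(\theta),\qquad\theta_t=\theta\cos t-a\sin t,\qquad\mathcal B_t=\mathcal B^+\cap\theta_t^\perp.$$
Given $\mathcal B^+$, the pair $(\theta,\theta_t)$ is uniform among pairs of unit vectors at angle $t$. In particular, $(\mathcal B,\mathcal B_t)$ is exchangeable. For a variable $S$ with law $\mathbb P^S_{\mathcal B}$ under $\mathcal B$, define
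$$h(S)=\limsup_{t\to0}\ t^{-2}\,\mathbb EH^2(\mathbb P^S_{\mathcal B},\mathbb P^S_{\mathcal B_t}).$$

**Lemma B.1.** *If $S_1,\dots,S_N$ are independent given $\mathcal B$, then every estimator based on them has average risk*
$$R\ge\min\Big\{\frac14,\ \frac{d}{32\sum_ih(S_i)}\Big\}.$$

*Proof.* Let $\hat P$ be the estimated projection and $Z=\langle\hat P,P_{\mathcal B}-P_{\mathcal B_t}\rangle$. We have
$$P_{\mathcal B}-P_{\mathcal B_t}=\sin^2t\,(aa^\top-\theta\theta^\top)-\sin t\cos t\,(a\theta^\top+\theta a^\top).$$
When the data are drawn under $\mathcal B$, the matrix $\hat P$ is independent of $(a,\theta)$ given $\mathcal B$. Therefore
$$\mathbb E\,a^\top\hat Pa=1-R,\qquad\mathbb E\,\theta^\top\hat P\theta=\frac{rR}{d-r}\le R,\qquad\mathbb E(a^\top\hat P\theta)^2\le\frac R{d-r},$$
and $\mathbb E\,a^\top\hat P\theta=0$. It follows that
$$\mathbb EZ\ge(1-2R)\sin^2t,\qquad\mathbb EZ^2\le\frac{4t^2R}{d-r}+O(t^3).$$

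By exchangeability, drawing the data under $\mathcal B_t$ instead replaces the law of $Z$ by that of $-Z$. Factor the difference of the two data laws as $(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. Cauchy–Schwarz then gives $(\mathbb EZ)^2\le\mathbb EZ^2\cdot\mathbb EH^2$.

Squared Hellinger distance is subadditive over products. Letting $t\to0$, we obtain for $R\le1/4$
$$\frac14\le(1-2R)^2\le\frac{4R}{d-r}\sum_ih(S_i).$$
The claim follows from $d-r\ge d/2$. ∎

*Proof of Theorem 5.1.* Fix a system and drop its index. The noise is independent randomness, so Lemma A.1 applies to $M$. In the notation of that lemma, give the server $S=(v,\rho,M)$. By Lemma B.1, it suffices to prove
$$h(S)\lesssim\frac{Td}{rq}\,2^{3b/(rq)}.\tag{B.1}$$

**The posterior inside $\mathcal B^+$.** Let $e$ be the unit vector along $P_{\mathcal B^+}v$, and write
$$\bar\beta=e\cos\gamma+\omega\sin\gamma,$$
where $\omega$ is a unit vector in $\mathcal B^+\cap e^\perp$. Since $\langle\beta,v\rangle=|v|^2$ and $|\beta|^2=|v|^2+\rho^2$, the angle $\gamma\in(0,\pi/2)$ is determined by $(\mathcal B^+,v,\rho)$.

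Rotations of $\mathcal B^+\cap e^\perp$ preserve this triple. So, given the triple, $\omega$ is uniform on $S^{r-1}$ and determines $\nu=\nu(\omega)$.

Given $\beta$, the space $\mathcal B^+$ is independent of $(X,w)$. By Bayes' rule, the density of $\omega$ given $(\mathcal B^+,S)$ is therefore
$$\frac{f_M(\nu(\omega))}{g_M},\qquad\text{where }\ g_m=\frac{\mathbb P[M=m\mid\mathcal B^+,v,\rho]}{\mathbb P[M=m\mid v,\rho]}.$$
Summing over $m$ shows that $\mathbb E[1/g_M]\le1$.

**The posterior is spread out.** Let $\omega'$ be a conditionally independent copy of $\omega$ given $(\mathcal B^+,S)$. A ball of radius $\varepsilon\le1$ has uniform measure at most $\varepsilon^{r-1}$ on $S^{r-1}$.

Split according to whether $f_M(\nu(\omega'))>\lambda$. This variable has the same law as $f_M(\nu)$, so Lemma A.1 and Markov's inequality give
$$\mathbb P[|\omega-\omega'|\le\varepsilon]\le(2^{b/q}/\lambda)^{q/(T-1)}+\lambda\,\varepsilon^{r-1}\,\mathbb E[1/g_M].$$
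Let $\varepsilon_0=2^{-b/(q(r-1))}$. For $\varepsilon\le\varepsilon_0$, put $x=(\varepsilon/\varepsilon_0)^{r-1}$ and $\lambda=2^{b/q}x^{-1/2}$. Since $(r-1)q\ge12d$,
$$\mathbb P[|\omega-\omega'|\le\varepsilon]\le x^{q/(2(T-1))}+x^{1/2}\le2x^{q/(2d)}\le2(\varepsilon/\varepsilon_0)^6.$$
Hence $\Lambda=\mathbb E[\,|\omega-\omega'|^{-5}\mid\mathcal B^+,S]$ satisfies
$$\mathbb E\Lambda\lesssim\varepsilon_0^{-5}\le2^{6b/(rq)}.\tag{B.2}$$

**The angle $\gamma$.** By (2.3), $\tan\gamma=|P_{\mathcal B^+}\zeta|\tan\alpha$. Here $|P_{\mathcal B^+}\zeta|^2$ has law $\mathrm{Beta}(\frac r2,\frac{d-1-r}2)$ and is independent of $\alpha$. Beta and chi-squared moments give
$$\mathbb E\tan^2\gamma\lesssim\frac{rq}{Td}\le1,\qquad\mathbb E\cot^4\gamma\lesssim\Big(\frac{Td}{rq}\Big)^2.$$
Consequently,
$$\mathbb E(\sin^2\gamma\cos\gamma)^{-2}\le4\,\mathbb E[\cot^4\gamma+\tan^2\gamma]\lesssim\Big(\frac{Td}{rq}\Big)^2.\tag{B.3}$$

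**Conclusion.** Given $(\mathcal B^+,S,\beta)$, the vector $\theta$ is uniform on the sphere of $\mathcal B^+\cap\beta^\perp$. By Lemma A.2, it has a density $G$ given $(\mathcal B^+,S)$.

By Bayes' rule, for almost every $\theta$, the value $G(\theta)$ is also the density of $\mathbb P^S_{\mathcal B^+\cap\theta^\perp}$ with respect to the law of $S$ given $\mathcal B^+$. Draw $(\mathcal B^+,S)$ from its marginal law, and then a fresh uniform pair $(\theta,\theta_t)$ in $\mathcal B^+$. We get
$$\mathbb EH^2(\mathbb P^S_{\mathcal B},\mathbb P^S_{\mathcal B_t})=\mathbb E\big(\sqrt{G(\theta)}-\sqrt{G(\theta_t)}\big)^2\le\frac{t^2}r\,\mathbb E\int_{S^r}|\nabla\sqrt G|^2.$$
The inequality follows by integrating along the arc from $\theta$ to $\theta_t$, whose direction is uniform in an $r$-dimensional tangent space. Lemma A.2, Cauchy–Schwarz, (B.2) and (B.3) now give (B.1). ∎

## Appendix C. Proof of Theorem 5.2

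**Alignment with the parameter.** The vector $u$ lies in the row space of $X$ and is proportional to $P_X\beta+X^\dagger w$. Hence
$$|P_X\bar\beta|^2\ \ge\ \langle u,\bar\beta\rangle^2\ \ge\ |P_X\bar\beta|^2-|X^\dagger w|^2/|\beta|^2.$$
We have $\mathbb E|P_X\bar\beta|^2=T/d$, $\mathbb E|X^\dagger w|^2=\sigma^2T/(q-1)$ and $\mathbb E|\beta|^{-2}=r/(r-2)$. Thus
$$\mathbb E\langle u,\bar\beta\rangle^2\ge\frac Td-\frac{5\sigma^2T}{4q}.$$

Because of the public rotation, $\tilde u=u\cos\vartheta+\zeta\sin\vartheta$. Here $\vartheta$ is independent of the data, $\sin\vartheta\le\delta$, and $\zeta$ is conditionally uniform on the sphere of $u^\perp$. The unquantized case is $\vartheta=0$. So $a_0=\mathbb E\langle\tilde u,\bar\beta\rangle^2$ is at least $(1-\delta^2)\,\mathbb E\langle u,\bar\beta\rangle^2$, which gives
$$a_0\ge\frac T{2d},\qquad1-a_0\lesssim\frac qd+\frac{\sigma^2T}q.\tag{C.1}$$

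Given $\beta$, the law of $\tilde u$ is invariant under orthogonal maps fixing $\beta$. Therefore
$$\mathbb E\hat\Sigma=\lambda P_{\mathcal B}+\mu I_d,\qquad\mu=\frac{1-a_0}{d-1},\qquad\lambda=\frac{da_0-1}{r(d-1)}\ge\frac T{3rd}.$$
In particular, $\mu\lesssim\lambda$.

**The empirical gap.** Let $\tilde u_1,\tilde u_2$ denote the components of $\tilde u$ in $\mathcal B$ and $\mathcal B^\perp$, and let $\hat\Sigma_{jk}$ be the corresponding blocks of $\hat\Sigma$. Each component is rotationally invariant in its own space.

Since $|\tilde u_2|\le1$, it has variance proxy at most $2/d$. By (2.2), $\hat\Sigma_{22}\preceq(\mu+\lambda/4)I$ except with probability $2e^{Cd-cNT/r}$.

The variable $|\tilde u_1|^2$ is at most $\langle\tilde u,\bar\beta\rangle^2$ plus a $\mathrm{Beta}(\frac{r-1}2,\frac{d-r}2)$ variable. Also, $|\langle\tilde u,\bar\beta\rangle|\le|P_X\bar\beta|+|\langle\zeta,\bar\beta\rangle|$. Hence
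$$\mathbb E|\tilde u_1|^4\lesssim(T/d)^2\lesssim(r\lambda)^2.$$
For a large constant $C$, replacing $\tilde u_1$ by zero when $|\tilde u_1|^2>Cr\lambda$ thus lowers its covariance by at most $(\lambda/8)I$. This replacement can only decrease $\hat\Sigma_{11}$, and the truncated vector has variance proxy at most $C\lambda$. By (2.2), $\hat\Sigma_{11}\succeq(\mu+3\lambda/4)I$ except with probability $2e^{Cr-cN}$.

For $N\ge Crd/T$, both events hold with probability at least $1-4e^{-cN}$.

**The error.** Let $V_1,V_2$ be the two blocks of the matrix of top $r$ eigenvectors, and let $\Gamma$ be the diagonal matrix of their eigenvalues. Then
$$V_2\Gamma-\hat\Sigma_{22}V_2=\hat\Sigma_{21}V_1.$$
On the events above, interlacing gives $\Gamma\succeq(\mu+3\lambda/4)I$. It follows that
$$\|\sin\Theta(\hat{\mathcal B},\mathcal B)\|_F=\|V_2\|_F\le2\|\hat\Sigma_{21}\|_F/\lambda.$$
Since $|\tilde u_1|^2+|\tilde u_2|^2=1$, concavity of $x(1-x)$ yields
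$$\mathbb E\|\hat\Sigma_{21}\|_F^2=\frac{\mathbb E|\tilde u_1|^2|\tilde u_2|^2}N\le\frac{r(\lambda+\mu)(1-a_0)}N.$$
Hence $\mathbb E\ell\lesssim(1-a_0)/(N\lambda)+e^{-cN}$. The theorem follows from (C.1) and $e^{-cN}\lesssim1/N\le rq/(NT)$. ∎

## Appendix D. Proofs of Theorems 5.3 and 5.4(b)

**Lemma D.1.** *If a $b$-bit protocol for $n$ systems has risk at most $\varepsilon\le1/4$ for every $\mathcal B$, then $R(b)\lesssim\varepsilon n/N$ for all $N\ge n$.*

*Proof.* Form $\lfloor N/n\rfloor$ groups with independent public randomness. Group $j$ draws a uniform orthogonal matrix $Q_j$ and runs the protocol on $(X_iQ_j^\top,Y_i)$, which follows the model with subspace $Q_j\mathcal B$. Rotating its output back gives a projection $P_j$.

The $P_j$ are i.i.d., and their law is invariant under the stabilizer of $\mathcal B$. So, for some $\varepsilon'\le\varepsilon$,
$$\mathbb EP_j=(1-\varepsilon')P_{\mathcal B}+\frac{r\varepsilon'}{d-r}P_{\mathcal B^\perp}.$$
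This matrix has spectral gap at least $1/2$.

Return the top $r$-dimensional eigenspace of the average $P_{\rm av}$ of the $P_j$. The Davis–Kahan bound of [24] gives $\|\sin\Theta\|_F\le4\|P_{\rm av}-\mathbb EP_{\rm av}\|_F$. Finally,
$$\mathbb E\|P_{\rm av}-\mathbb EP_{\rm av}\|_F^2\le\frac{\mathbb E\|P_1-P_{\mathcal B}\|_F^2}{\lfloor N/n\rfloor}\le\frac{2r\varepsilon}{\lfloor N/n\rfloor}.\qquad∎$$

*Proof of Theorem 5.3.* Set $\varepsilon=2^{-b/(10rq)}$, $\eta=\varepsilon^4/4$ and $n=12rd$. The hypothesis on $b$ ensures $\varepsilon\le(Cd)^{-2}$ for a large constant $C$.

Each system sends the point $\tilde{\mathcal W}_i$ nearest to $\mathcal W_i$ in an $\eta$-net of the $r$-dimensional subspaces of $\mathcal F_i$. This net has at most $\varepsilon^{-5r(q+1)}\le2^b$ elements. Define
$$\psi(\mathcal W,\mathcal A)=\min\{|P_{\mathcal W}x|:x\in\mathcal A,\ |x|=1\}.$$
This function is $1$-Lipschitz in $\mathcal W$ and $\sqrt2$-Lipschitz in $\mathcal A$, and $\psi(\mathcal W_i,\mathcal B)=0$.

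The server returns any $\mathcal A$ in an $\eta$-net of $\mathrm{Gr}(r,d)$ such that $\psi(\tilde{\mathcal W}_i,\mathcal A)\le3\eta$ for all $i\le n$. The net point nearest to $\mathcal B$ qualifies. Every possible output satisfies $\psi(\mathcal W_i,\mathcal A)\le\varepsilon^4$ for all $i$.

Fix $\mathcal A$ with $\|P_{\mathcal A}-P_{\mathcal B}\|_2>\varepsilon$, and let $z\in\mathcal B$ be a principal vector for the largest angle. Every unit $x\in\mathcal A$ satisfies
$$|P_{\beta^\perp}x|\ge|P_{\mathcal A^\perp}\bar\beta|\ge\varepsilon|\langle z,\bar\beta\rangle|.$$
Given $\beta$, the space $\mathcal W$ is uniform in $\beta^\perp$, by invariance under the stabilizer of $\beta$. Represent it as the row space of a standard Gaussian $r\times(d-1)$ matrix $\Gamma$ acting on $\beta^\perp$. The restriction $\Gamma'$ of $\Gamma$ to $P_{\beta^\perp}\mathcal A$ is a square standard Gaussian matrix, and
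$$\psi(\mathcal W,\mathcal A)\ge\varepsilon\cdot|\langle z,\bar\beta\rangle|\cdot\sigma_{\min}(\Gamma')\cdot\|\Gamma\|_2^{-1}.$$
Each of the last three factors exceeds $\varepsilon$ except with probability $O(d\varepsilon)$. Hence $\mathbb P[\psi(\mathcal W,\mathcal A)\le\varepsilon^4]\le\sqrt\varepsilon$.

The server's net has at most $\varepsilon^{-5rd}$ points. Its output is therefore farther than $\varepsilon$ from $\mathcal B$ with probability at most $\varepsilon^{n/2-5rd}\le\varepsilon^2$. The risk is at most $2\varepsilon^2$, and Lemma D.1 gives $R(b)\le C\varepsilon^2rd/N\le\varepsilon/N$. ∎

*Proof of Theorem 5.4(b).* Put $K=(d/\sigma)^3$. Each system sends its first $k$ rows, with entries clipped to $[-K,K]$ and rounded to precision $K^{-3}$. The budget allows $k\asymp b/(dL)$ with $2r\le k\le T$. In this proof, $(X_i,Y_i)$ denotes these $k$ rows before clipping and rounding.

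Take $n=\lceil CrdL/k\rceil$ systems, so that $CrL\le n\lesssim dL$. The server minimizes the total squared residual on the received data. It searches over $\mathcal A$ in a $K^{-3}$-net of $\mathrm{Gr}(r,d)$, and over parameters in $\mathcal A$ of norm at most $K$.

Except with probability $O(\sigma^2)$, no entry is clipped, all $|\beta_i|\le K$, and $\sum_i|w_i|^2\le2nk\sigma^2$. On this event, rounding changes each residual norm by $O(\sigma)$. So does replacing the true parameters by their projections onto the net point nearest to $\mathcal B$. The minimizer therefore satisfies
$$\sum_{i\le n}\mathrm{dist}(Y_i,X_i\mathcal A)^2\lesssim nk\sigma^2.\tag{D.1}$$

For fixed $\mathcal A$, the $i$th summand equals $(|P_{\mathcal A^\perp}\beta_i|^2+\sigma^2)Z_i$, where the $Z_i$ are independent $\chi^2_{k-r}$ variables. For a small constant $c_1$, the probability that more than $n/100$ of the $Z_i$ fall below $c_1k$ is at most
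$$2^n(2ec_1)^{nk/400}\le e^{-nk}.$$
The net has $e^{O(rdL)}$ points. So, except with probability $\sigma^2$, this occurs for none of them.

There are at most $e^{0.06n}$ index sets $J$ of size $\lceil0.99n\rceil$. By the Gaussian singular value bound with $t=\sqrt n/2$, all of them satisfy
$$\sum_{i\in J}\phi_i\phi_i^\top\succeq\frac n{25r}I_r,$$
except with probability $e^{-cn}\le\sigma^2$.

On these events the left side of (D.1) is at least $c_1nk\,\ell(\mathcal A,\mathcal B)/25$. The risk with $n$ systems is thus $O(\sigma^2)$, which is at most $1/4$ for $\sigma\le c$. Lemma D.1 gives $R(b)\lesssim\sigma^2n/N\lesssim L^2\sigma^2rd^2/(Nb)$. ∎

## Appendix E. Proof of Theorem 5.4(a)

We keep the setting of Appendix B. Let $p_m(\beta)=\mathbb P[M=m\mid\beta]$, which is smooth because $\sigma>0$, and put
$$J(\beta)=\sum_m\frac{|P_{\beta^\perp}\nabla p_m(\beta)|^2}{p_m(\beta)}.$$
Couple the parameters under $\mathcal B$ and $\mathcal B_t$ by the rotation in the plane of $a$ and $\theta$. The velocity of $\beta$ is $\langle a,\beta\rangle\theta$. Given $(\mathcal B,\beta,\theta)$, the mean of $\langle a,\beta\rangle^2$ is $|\beta|^2/r$. Given $\beta$, the vector $\theta$ is uniform on the sphere of $\beta^\perp$. Convexity of $H^2$ and integration along the rotation give
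$$h(M)\le\frac{\mathbb E[|\beta|^2J(\beta)]}{4r(d-1)}.\tag{E.1}$$

**Moving the noise into the parameter.** Split each $p_m$ according to the event $E=\{\|X\|_2\le3\sqrt d\}$. The quantity $J$ is subadditive under this splitting. Since $\mathbb P[E^c]\le e^{-d/2}$, the contribution of $E^c$ is at most
$$\sigma^{-2}\,\mathbb E[\|X\|_F^2\mathbf 1_{E^c}]\lesssim\sigma^{-2}.$$

Let $\tau=\sigma/(3\sqrt d)$. On $E$, we may generate the noise as $\tau Xg+w'$, where $g\sim\mathcal N(0,I_d)$ and $w'\sim\mathcal N(0,\sigma^2I-\tau^2XX^\top)$ are independent given $X$.

Let $M'$ equal $M$ on $E$, and an extra symbol otherwise. Then $M'$ is a randomized function of $(X,X\beta')$, where $\beta'=\beta+\tau g$. Differentiating the Gaussian convolution shows that $E$ contributes to $\mathbb E[|\beta|^2J]$ at most
$$\tau^{-2}\,\mathbb E\Big[|\beta|^2\,\big|\mathbb E[P_{\beta^\perp}g\mid\beta,M']\big|^2\Big].\tag{E.2}$$

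Define $v',\rho',\nu'$ from $\beta'$ as in Lemma A.1. Let $\Pi=\mathrm{span}(\beta,v')$, and let $e$ be the unit vector along $P_{\beta^\perp}v'$. Let $\mathscr G$ be generated by $(\beta,v',\rho',P_\Pi g,|g|)$. Conditioning also on $\mathscr G$ can only increase (E.2). We bound the two orthogonal terms in
$$P_{\beta^\perp}g=P_{\Pi^\perp}g+\langle g,e\rangle e.$$

**The first term.** Given $\mathscr G$, the direction $\xi$ of $P_{\Pi^\perp}g$ is uniform in $\Pi^\perp$. As in [9], sub-Gaussianity and the variational formula for relative entropy give
$$|\mathbb E[\xi\mid\mathscr G,M']|^2\le\frac2{d-2}\,\mathrm{KL}\big(\mathbb P_{\xi\mid\mathscr G,M'}\,\|\,\mathbb P_{\xi\mid\mathscr G}\big).$$

Condition on $|\beta|$ and $|g|$, so that $\beta'$ remains rotationally invariant. The law of $M'$ given $(\mathscr G,\xi)$ depends only on $(v',\rho',\nu')$. Since $\mathscr G$ contains $(v',\rho')$, Lemma A.1 yields
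$$I(\xi;M'\mid\mathscr G)\le I(\nu';M'\mid v',\rho')\le(b+1)/q.$$
As $\mathbb E|\beta|^2|g|^2=d$, this term contributes $O(\tau^{-2}(b+1)/q)$ to (E.2).

**The second term.** Apply (2.3) to $\beta'$, and let $\zeta_1$ be the length of the component of $\zeta$ in $\mathrm{span}(\beta,\beta')$. The sine of the angle between $\beta$ and $\beta'$ is at most $\tau|g|/|\beta|$. Thus the component of $v'/|v'|$ along $P_{\beta^\perp}g$ has magnitude at most
$$\frac{\tau|g|}{|\beta|}\cos\alpha+\zeta_1\sin\alpha.$$
Its component orthogonal to both $\beta$ and $\beta'$ has length $\sqrt{1-\zeta_1^2}\,\sin\alpha$. Consequently,
$$|\beta|\,|\langle g,e\rangle|\le|g|\,\frac{\tau|g|\cot\alpha+|\beta|\zeta_1}{\sqrt{1-\zeta_1^2}}.$$
The variables $\alpha$, $\zeta_1$ and $(\beta,g)$ are independent, with $\mathbb E\cot^2\alpha=T/(q-2)$ and $\mathbb E[\zeta_1^2/(1-\zeta_1^2)]=1/(d-4)$. So this term contributes $O(d^2T/q+\tau^{-2})$.

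Adding the contributions in (E.1), we find
$$h(M)\lesssim\frac{Td}{rq}\Big(1+\frac{b+d}{\sigma^2dT}\Big).$$
Lemma B.1 completes the proof. ∎
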